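\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\toop}{\stackrel{\P}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}

\begin{document}

\title{On the sample complexity of estimating quadratic variation\\ for high-dimensional stable L\'evy processes}
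\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine how fast the dimension $d$ may grow if the quadratic variation matrix of a non-degenerate symmetric $\be$-stable L\'evy process, with fixed $\be\in(0,2)$, is to be estimated from $n$ equidistant increments with a small relative error in all directions. As $d\to\infty$, the realised quadratic variation is consistent in this sense if and only if $n/d^2\to\infty$, whatever the directional measure. Its error is then of order $(d^2\log(n/d^2)/n)^{1/\be}$ and has a Fr\'echet limit. Neither the limit nor the normalising constant depends on the directional measure. For the rotation invariant process we prove a lower bound over all estimators which matches this limit law exactly, and we show that for $n=o(d^2)$ no estimator is correct in all directions even up to a constant factor. As an application we obtain explicit confidence regions that need no resampling.
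\end{abstract}

\section{Introduction}\label{sec1}

The realised quadratic variation is the standard high frequency estimator of the covariation of a vector of prices. Its limit theory was developed for a fixed number of components, whereas principal component analysis and portfolio selection are applied to large panels. It is therefore natural to ask how many components a given sampling frequency can support.

For pure jump processes the univariate limit theory is due to Diop, Jacod and Todorov \cite{DJT}, and the multivariate theory to Heiny and Podolskij \cite{HP}. Let $L$ be a $d$-dimensional symmetric $\be$-stable L\'evy process with directional measure $H$, and put
\[
Q=[L]_1=\sum_{s\le1}\Delta L_s\Delta L_s^\top,\qquad
Q_n=\sum_{i=1}^n(L_{i/n}-L_{(i-1)/n})(L_{i/n}-L_{(i-1)/n})^\top .
\]

\begin{theo}[{\cite{HP}}]\label{thHP}
Fix $\be\in(0,2)$, $d$ and $H$. As $n\to\infty$, the matrix $(n/\log n)^{1/\be}(Q_n-Q)$ converges stably in law to a $\be$-stable random matrix. The limit is independent of $L$, and its L\'evy measure is built from $H\otimes H$.
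\end{theo}

\noindent
The same paper deduces limit theorems for the spectrum of $Q_n$. Since $H$ is unknown, it obtains confidence regions by subsampling.

When $d$ is large, the eigenvalues of $Q$ can have very different orders of magnitude, and an absolute error bound says little about most of them. We measure the quality of a symmetric estimator $\widehat Q$ by the largest relative error over all linear combinations of the components:
\begin{equation}\label{err}
\err(\widehat Q)=\sup_{v\ne0}\left|\frac{v^\top\widehat Qv}{v^\top Qv}-1\right| .
\end{equation}
This loss is invariant under linear changes of coordinates, and it bounds the relative error of every eigenvalue. For a Brownian motion $Q_n$ is a Wishart matrix, and $\err(Q_n)$ vanishes exactly when $n/d\to\infty$.

For a symmetric jump process there is a useful link with numerical linear algebra. The increments arise by giving each jump a random sign and placing it in a random one of $n$ intervals. This is the CountSketch map of \cite{CCF,CW}, for which the following bound is known (see also \cite{MM}).

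\begin{theo}[{\cite[proof of Theorem 3]{NN}}]\label{thNN}
Let $u_1,\dots,u_J\in\R^d$ satisfy $\sum_ju_ju_j^\top=I_d$. Give them independent fair signs and independent uniform labels in $\{1,\dots,n\}$, and let $X_i$ be the signed sum of the vectors with label $i$. Then the squared Frobenius norm of $\sum_iX_iX_i^\top-I_d$ has expectation at most $(d^2+d)/n$.
\end{theo}

\noindent
Conditioning on the jumps turns this into $\err(Q_n)=O_\P(d/\sqrt n)$, so that $n/d^2\to\infty$ is sufficient for consistency. Birthday arguments show that Theorem \ref{thNN} is sharp for specially chosen vectors \cite{NN2,LL}. Those results do not concern the jumps of a given process, and they leave open whether another function of the data could do better.

A second related line of work treats sample correlation matrices with independent heavy-tailed entries. Heiny and Yao \cite{HY} found the limiting spectral distribution under infinite variance when $d$ is proportional to $n$. Heiny, Hu and Seo \cite{HHS} obtained Poisson-type limits for the trace of the squared matrix at a critical growth rate of the dimension. The papers \cite{LPZZ,LLLXZ} trace outlying eigenvalues back to collisions of large entries. In our model, independent entries correspond to a measure $H$ carried by the coordinate axes.

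This paper contains two main results. The first gives the asymptotic law of $\err(Q_n)$ as $d\to\infty$, uniformly over all non-degenerate directional measures. In contrast with Theorem \ref{thHP}, the measure $H$ disappears from the limit. It follows that no such measure allows $Q_n$ to be consistent for the loss \eqref{err} unless $n/d^2\to\infty$, and that the error is then of smaller order than $d/\sqrt n$. The second result is a lower bound over all estimators for the rotation invariant process. It shows that the requirement $n/d^2\to\infty$ cannot be removed by changing the estimator, and that under this requirement $Q_n$ is asymptotically minimax with the exact constant.

The results are stated in Section \ref{sec2} and applied to confidence regions in Section \ref{sec3}. Section \ref{sec4} contains the proofs.

\section{The model, notation and main results}\label{sec2}

\subsection{Notation}

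We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\op}$ for the operator norm and $\|\cdot\|_{\tr}$ for the Frobenius norm. For vectors we set $x\odot y=xy^\top+yx^\top$. Inequalities between symmetric matrices refer to the positive semidefinite order, and $\la_1(A)\ge\dots\ge\la_d(A)$ are the eigenvalues of $A$. The number of eigenvalues of $A$ exceeding $x$ is denoted by $N(A,x)$.

The index $\be\in(0,2)$ is fixed throughout. Unless we say otherwise, limits are taken as $d\to\infty$, and the sample size $n$ and the measure $H$ may depend on $d$ in an arbitrary way.

\subsection{The setting}

Let $\mathcal H_d$ be the set of finite symmetric measures on the unit sphere of $\R^d$ whose support spans $\R^d$. For $H\in\mathcal H_d$, let $L$ be the L\'evy process with triplet $(0,0,G)$, where in polar coordinates
\[
G(dy)=\rho^{-1-\be}\,d\rho\,H(d\theta).
\]
We write $\P_H$ when the dependence on $H$ matters. The jumps of $L$ on $(0,t]$, ordered by size, have i.i.d.\ directions with law proportional to $H$. Hence $[L]_t$ is almost surely positive definite for $t>0$, and we can define
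\[
R_n=Q^{-1/2}Q_nQ^{-1/2}-I_d,\qquad\text{so that}\qquad\err(Q_n)=\|R_n\|_{\op}.
\]
Put
\[
\al=\frac\be2,\qquad\ka=\frac{\sin(\pi\al)}{\pi\al},
\]
and let $\Pi$ be the measure on $(0,1)$ with tail $\Pi((t,1))=\ka\,((1-t)/t)^{\al}$. For $x\in(0,1)$ define
\[
\Lambda(x)=\frac12\,\Pi^{\otimes2}\big(\{(s,t):st>x^2\}\big)
=\frac{\al\ka^2}{2x^\be}\int_{x^2}^1\Big(1-\frac{x^2}t\Big)^{\al}(1-t)^{\al-1}\frac{dt}t,
\qquad\mu(x)=\frac{d^2}n\Lambda(x).
\]
The function $\Lambda$ is continuous, positive and decreasing, and
\begin{equation}\label{Lasy}
\Lambda(x)\sim\al\ka^2x^{-\be}\log(1/x)\qquad\text{as }x\to0 .
\end{equation}

\subsection{Limit theorem for the relative error}

\begin{theo}\label{th1}
Fix $x_0\in(0,1)$.
\begin{itemize}
\item[(i)] There is a constant $C$, depending only on $\be$, such that for all $d,n\ge1$, $H\in\mathcal H_d$ and $x\in(0,1)$,
\[
\P_H(\|R_n\|_{\tr}>x)\le C\,\frac{d^2}n\,x^{-\be}\log(e/x).
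\]
\item[(ii)] We have
\[
\lim_{d\to\infty}\ \sup_{H\in\mathcal H_d}\ \sup_{n\ge1}\ \sup_{0<x\le x_0}
\left|\P_H(\err(Q_n)\le x)-\exp\Big(-\frac{d^2}n\Lambda(x)\Big)\right|=0 .
\]
\item[(iii)] Let $x=x_d\in(0,x_0]$. If $\mu(x)\to m\in[0,\infty)$, then $N(R_n,x)$ and $N(-R_n,x)$ agree with probability tending to one and converge in law to the Poisson distribution with mean $m$. If $\mu(x)\to\infty$ and $\mu(x)=o(d)$, then $N(\pm R_n,x)/\mu(x)\toop1$.
\item[(iv)] If $n=o(d^2)$, then $\inf_{v\ne0}v^\top Q_nv/v^\top Qv\toop0$.
\end{itemize}
\end{theo}

\noindent
Part (iii) describes the range $d\ll n\ll d^2$, in which the estimator would be consistent for a Brownian motion. For fixed $x\in(0,1)$, about $\Lambda(x)d^2/n$ eigenvalues of $Q^{-1}Q_n$ lie above $1+x$, and about as many lie below $1-x$.

When $n>d^2$ we introduce the rate
\begin{equation}\label{rate}
a_{n,d}=a_{n,d}(\be)=\left(\frac{\ka^2}2\,\frac{d^2}n\,\log\frac n{d^2}\right)^{1/\be}.
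\end{equation}

\begin{cor}\label{cor1}
Let $d\to\infty$ and let $H_d\in\mathcal H_d$ be any sequence. Then $\err(Q_n)\toop0$ if and only if $n/d^2\to\infty$. In that case
\[
\P_{H_d}\big(\err(Q_n)\le z\,a_{n,d}\big)\to\exp(-z^{-\be}),\qquad z>0 .
\]
\end{cor}

\begin{proof}
If $n/d^2\to\infty$, then $a_{n,d}\to0$ and $\be\log(1/a_{n,d})\sim\log(n/d^2)$. By \eqref{Lasy},
\begin{equation}\label{muz}
\mu(za_{n,d})\to z^{-\be},
\end{equation}
and Theorem \ref{th1}(ii) applies. Otherwise $\mu(1/2)$ is bounded away from zero along a subsequence, and the same theorem excludes consistency.
\end{proof}

\subsection{A lower bound for all estimators}

By an estimator we mean any measurable function of $(L_{i/n})_{i\le n}$ with values in the symmetric $d\times d$ matrices. In the next theorem it may use full knowledge of the law of $L$.

\begin{theo}\label{th2}
Let $H$ be a positive multiple of the uniform measure on the sphere, and let $d\to\infty$.
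\begin{itemize}
\item[(i)] If $n/d^2\to\infty$, then for every $z>0$
\[
\sup_{\widehat Q}\,\P_H\big(\err(\widehat Q)\le z\,a_{n,d}\big)\to\exp(-z^{-\be}).
\]
\item[(ii)] Fix $\Theta>1$ and set $p_d=\sup_{\widehat Q}\P_H(\Theta^{-1}Q\le\widehat Q\le\Theta Q)$. If $n=O(d^2)$, then $\limsup p_d<1$. If $n=o(d^2)$, then $p_d\to0$.
\end{itemize}
\end{theo}

\noindent
Corollary \ref{cor1} holds along every sequence $H_d$. Together with Theorem \ref{th2}(i) it gives, for $d\to\infty$ and $n/d^2\to\infty$,
\[
\sup_{\widehat Q}\ \inf_{H\in\mathcal H_d}\P_H\big(\err(\widehat Q)\le z\,a_{n,d}\big)\to\exp(-z^{-\be}).
\]
The estimator $Q_n$ attains this limit for all $z>0$ simultaneously.

\begin{rem}
(a) Theorem \ref{th2} cannot hold for every known $H$. If the components of $L$ are known to be independent, then $Q$ is diagonal and we may use the diagonal of $Q_n$. Theorem \ref{th1}(i) in dimension one and a union bound show that this estimator is consistent when $n/d\to\infty$.

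(b) Our proofs use the symmetry and the exact self-similarity of $L$. We make no claim about the more general stochastic integrals treated in \cite{HP}.
\end{rem}

\subsection{Consequences for the spectrum}

The min-max principle gives
\begin{equation}\label{eig}
\max_{i\le d}\left|\frac{\la_i(Q_n)}{\la_i(Q)}-1\right|\le\err(Q_n).
\end{equation}
One might hope that the eigenvalues of $Q_n$ remain consistent in a larger range of dimensions than the matrix. Without assumptions on $H$ they do not.

\begin{prop}\label{prop1}
Let $d\to\infty$. The left side of \eqref{eig} tends to zero in probability for every sequence $H_d\in\mathcal H_d$ if and only if $n/d^2\to\infty$. If $n=o(d^2)$, there are $H_d\in\mathcal H_d$ for which $L$ has independent components and $\min_i\la_i(Q_n)/\la_i(Q)\toop0$.
\end{prop}

\section{Confidence regions}\label{sec3}

The only unknown quantity in Corollary \ref{cor1} is $\be$. We estimate it from the first component $L^1$ by a logarithmic variant of the two-scale ratio in \cite{HP}:
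\[
\frac1{\widehat\be}=\frac1{(n-1)\log2}\sum_{i=2}^n\log\frac{|L^1_{i/n}-L^1_{(i-2)/n}|}{|L^1_{i/n}-L^1_{(i-1)/n}|}.
\]
If this does not define a number in $(0,2)$, we set $\widehat\be=1$. For $\gamma\in(0,1)$ put
\[
\widehat r=a_{n,d}(\widehat\be)\,\big(-\log(1-\gamma)\big)^{-1/\widehat\be},
\]
where $\ka$ in \eqref{rate} is also evaluated at $\widehat\be$.

\begin{prop}\label{prop2}
If $d\to\infty$ and $n/d^2\to\infty$, then uniformly in $H\in\mathcal H_d$
\[
\P_H\big((1-\widehat r)Q\le Q_n\le(1+\widehat r)Q\big)\to1-\gamma .
\]
\end{prop}

\begin{proof}
The process $L^1$ is a non-degenerate symmetric $\be$-stable process. By self-similarity, the summands defining $1/\widehat\be$ form a stationary $1$-dependent sequence whose law depends only on $\be$. They have mean $\be^{-1}\log2$ and finite variance. Thus $\widehat\be-\be=O_\P(n^{-1/2})$ uniformly in $H$, and $\widehat r/a_{n,d}\toop(-\log(1-\gamma))^{-1/\be}$. The claim follows from Corollary \ref{cor1} and Slutsky's lemma.
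\end{proof}

\noindent
In particular, the intervals $[\la_i(Q_n)/(1+\widehat r),\la_i(Q_n)/(1-\widehat r)]$ cover all $d$ eigenvalues of $Q$ at once with asymptotic probability at least $1-\gamma$.

\section{Proofs}\label{sec4}

The letter $C$ stands for finite constants that never depend on $d$, $n$, $H$ or $x$. They may depend on $\be$, on the order of a moment, and on $x_0$ wherever $x\le x_0$ is assumed.

By \eqref{Lasy}, the function $x^\be\Lambda(x)/\log(e/x)$ extends to a positive continuous function on $[0,1)$, which is bounded. Hence
\begin{equation}\label{Lreg}
\Lambda(x)\le Cx^{-\be}\log(e/x)\ \ (x<1),\qquad x^{-\be}\log(e/x)\le C\Lambda(x)\ \ (x\le x_0),
\end{equation}
and
\begin{equation}\label{Lcont}
\lim_{\vartheta\to1}\ \sup_{x\le x_0}|\Lambda(\vartheta x)/\Lambda(x)-1|=0 .
\end{equation}

We use two facts about a Poisson process $\xi$ with $\sigma$-finite intensity $\mathfrak m$ \cite[Theorems 4.4 and 18.7]{LP}. The \emph{Mecke formula} states that, for measurable $F\ge0$,
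\[
\E\sum\nolimits^{\ne}F(w_1,\dots,w_p;\xi)=\int\E F(w_1,\dots,w_p;\xi+\delta_{w_1}+\dots+\delta_{w_p})\,\mathfrak m^{\otimes p}(dw),
\]
where $\sum^{\ne}$ runs over ordered $p$-tuples of distinct points. The \emph{Poincar\'e inequality} states that $\operatorname{Var}F(\xi)\le\E\int(F(\xi+\delta_w)-F(\xi))^2\,\mathfrak m(dw)$ for square integrable $F(\xi)$.

\subsection{Main decompositions}\label{sec4.1}

Let $y_1,y_2,\dots$ be the jumps of $L$ on $(0,1]$ in order of decreasing norm, and let $\iota_j\in\{1,\dots,n\}$ be the index of the observation interval containing the $j$th jump. Put
\[
u_j=Q^{-1/2}y_j,\qquad\ell_j=\|u_j\|^2,\qquad c_{jk}=\frac{\lan u_j,u_k\ran}{\sqrt{\ell_j\ell_k}},\qquad\chi_{jk}=\1\{\iota_j=\iota_k\}.
\]
Then $\sum_ju_ju_j^\top=I_d$, so that $\ell_j\le1$ and $\sum_j\ell_j=d$.

Let $\mathcal S$ be the $\sigma$-field generated by the matrices $y_jy_j^\top$. It determines $Q$, $\ell_j$ and $c_{jk}^2$, and it determines each jump up to a sign. Given $\mathcal S$, the signs are fair, the $\iota_j$ are uniform, and all these variables are independent. In particular the $\chi_{jk}$, $j<k$, are conditionally pairwise independent with mean $1/n$.

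As $G$ is symmetric, the L\'evy--It\^o decomposition shows that the $i$th increment equals $\lim_J\sum_{j\le J}y_j\1\{\iota_j=i\}$ almost surely. Therefore
\[
R_n=\lim_{J\to\infty}\sum_{j<k\le J}\chi_{jk}\,u_j\odot u_k=R'(x)+R''(x),
\]
where $R'(x)$ collects the finitely many terms with $\ell_j\ell_k>x^2$ and $R''(x)$ collects the others. We also need the counts
\begin{gather*}
K(x)=\sum_{j<k}\1\{\ell_j\ell_k>x^2\},\qquad Z(x)=\sum_{j<k}\chi_{jk}\1\{\ell_j\ell_k>x^2\},\\
K_3(x)=\sum\nolimits^{\ne}_{j,k,l}\1\{\ell_j\ell_k>x^2,\ \ell_j\ell_l>x^2\}.
\end{gather*}
We shall show that $K(x)$ is close to $d^2\Lambda(x)$ for every $H$, and that $N(\pm R_n,x)$ is close to $Z(x)$.

\subsection{Preliminary results}

Let $\nu(dq)=\al q^{-1-\al}dq$ on $(0,\infty)$ and $\phi(q)=q/(1+q)$. Then $\int\phi\,d\nu=1/\ka$, and $\Pi$ is the image of $\ka\nu$ under $\phi$.

For a positive definite matrix $A$, write $A^{-1/2}y=\sqrt q\,e$ with $\|e\|=1$. In these coordinates $G(dy)$ becomes $\nu(dq)\sigma_A(de)$, where $\sigma_A$ is the image of $\be^{-1}\|A^{-1/2}\theta\|^\be H(d\theta)$ under $\theta\mapsto A^{-1/2}\theta/\|A^{-1/2}\theta\|$. Define
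\[
W(A)=\int\sigma_A(de)=\frac1\be\int(\theta^\top A^{-1}\theta)^\al H(d\theta),\qquad
V(A)=\iint\lan e,e'\ran^2\sigma_A(de)\sigma_A(de'),
\]
and abbreviate $W=W(Q)$ and $V=V(Q)$.

Suppose that $p$ jumps with coordinates $(q_i,e_i)$ relative to $Q$ are added to the process. Let $Y$ be the matrix with columns $\sqrt{q_i}\,e_i$, and let $\Gamma=Y^\top Y$. After normalisation by the new quadratic variation, the added jumps have Gram matrix $Y^\top(I_d+YY^\top)^{-1}Y=\phi(\Gamma)$. The Mecke formula thus reads
\begin{equation}\label{mecke}
\E\sum\nolimits^{\ne}F\big((\lan u_{j_a},u_{j_b}\ran)_{a,b\le p}\big)=\E\int F(\phi(\Gamma))\prod_{i=1}^p\nu(dq_i)\,\sigma_Q(de_i).
\end{equation}

The next lemma explains why $H$ disappears from the limit. The mass of $\sigma_Q$ concentrates at $\ka d$, and two directions drawn from $\sigma_Q$ are nearly orthogonal.

\begin{lem}\label{lemW}
For all $d$, all $H\in\mathcal H_d$ and all integers $p\ge0$,
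\[
\E W=\ka d,\qquad\E W^p\le Cd^p,\qquad\E(W-\ka d)^2\le Cd^{3/2},\qquad\E[W^pV]\le Cd^{p+1}.
\]
\end{lem}

\noindent
For $d=1$ the first identity is a form of the generalised arcsine law for a size-biased jump of a stable subordinator \cite{PY}. Our use of the logarithm in the third bound follows the idea of Lamperti's transformation \cite{La}.

\begin{proof}
Formula \eqref{mecke} with $p=1$ gives $d=\E\sum_j\ell_j=\E W/\ka$. If all $q_i$ lie in $[1,2]$, then $\|\Gamma\|_{\op}\le2p$, and so $\phi(\Gamma)\ge\Gamma/(1+2p)$. Hence
\[
d^p\ge\E\sum\nolimits^{\ne}\ell_{j_1}\cdots\ell_{j_p}\ge\Big(\frac{\nu([1,2])}{1+2p}\Big)^p\,\E W^p ,
\]
which is the second bound.

For the remaining bounds we let time vary. The process $W_t=W([L]_t)$ is non-increasing. Put also $V_t=V([L]_t)$. Since $[L]_t$ has the law of $t^{1/\al}Q$, the pair $(W_t,V_t)$ has the law of $(W/t,V/t^2)$.

Let $F_t=\log\det[L]_t$ and $k_r=\int\log^r(1+q)\,\nu(dq)\in(0,\infty)$ for $r=1,2$. Adding a jump with coordinates $(q,e)$ relative to $[L]_t$ increases $F_t$ by $\log(1+q)$. By the Poincar\'e inequality, each truncation $(-b)\vee F_t\wedge b$ has variance at most $t\,k_2\E W_t=k_2\ka d$. Fatou's lemma, applied to the difference of two independent copies, shows that $F_t$ is square integrable with $\operatorname{Var}F_t\le k_2\ka d$.

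For $0<s<t$, the increment $F_t-F_s$ is the sum of the jumps of $F$ on $(s,t]$. Compensating these jumps, we see that
\[
F_t-F_s-k_1\int_s^tW_r\,dr
\]
is centred with variance $k_2\int_s^t\E W_r\,dr=k_2\ka d\log(t/s)$. Consequently, for $1/2\le s<t\le2$, the integral $\int_s^tW_r\,dr$ has mean $\ka d\log(t/s)$ and variance at most $Cd$. For $h\le1/2$, monotonicity gives
\[
\frac1h\int_1^{1+h}W_r\,dr\le W\le\frac1h\int_{1-h}^1W_r\,dr .
\]
Thus the $L^2$ norm of $W-\ka d$ is at most $C(dh+\sqrt d/h)$. The choice $h=d^{-1/4}/2$ yields the third bound.

Finally, let $y$ have coordinates $(q,e)$ relative to $A$. The Sherman--Morrison formula and the inequality $1-(1-s)^\al\ge\al s$ give
\[
W(A)-W(A+yy^\top)=\int\Big(1-\big(1-\phi(q)\lan e,e'\ran^2\big)^\al\Big)\sigma_A(de')\ge\al\phi(q)\int\lan e,e'\ran^2\sigma_A(de').
\]
The integral of the right side against $G(dy)$ is $\al V(A)/\ka$. Since $W_t$ is non-increasing, we have $W_1^{p+1}\ge\sum_{1<t\le2}W_{t-}^p(W_{t-}-W_t)$. The compensation formula now gives
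\[
\E W^{p+1}\ge\frac\al\ka\int_1^2\E[W_t^pV_t]\,dt=\frac\al\ka\,\E[W^pV]\int_1^2t^{-p-2}dt .
\]
So the last bound follows from the second.
\end{proof}

\begin{lem}\label{lemMom}
Let $p\in\{2,3,4\}$, let $a\ne b$ belong to $\{1,\dots,p\}$, and let $f:[0,1]^p\to[0,\infty)$ be measurable and non-decreasing in each argument. Then
\begin{align}
\E\sum\nolimits^{\ne}f(\ell_{j_1},\dots,\ell_{j_p})&\le(1+Cd^{-1/4})\,d^p\int f\,d\Pi^{\otimes p},\label{mom1}\\
\E\sum\nolimits^{\ne}f(\ell_{j_1},\dots,\ell_{j_p})\,c_{j_aj_b}^2&\le Cd^{p-1}\int f\,d\Pi^{\otimes p}.\label{mom2}
\end{align}
Moreover, uniformly in $H$ and $x\le x_0$,
\begin{equation}\label{mom3}
\E K_3(x)\le Cd^3\Lambda(x)^2,\qquad\E\Big(\frac{K(x)}{d^2\Lambda(x)}-1\Big)^2\to0 .
\end{equation}
\end{lem}

\begin{proof}
In \eqref{mecke} we have $\phi(\Gamma)_{ii}\le\phi(q_i)$, because $YY^\top\ge q_ie_ie_i^\top$. So the left side of \eqref{mom1} is at most $\ka^{-p}\E W^p\int f\,d\Pi^{\otimes p}$. Lemma \ref{lemW} and the Cauchy--Schwarz inequality give $\E W^p\le(1+Cd^{-1/4})(\ka d)^p$, which proves \eqref{mom1}.

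Put $D=\diag(q_1,\dots,q_p)$ and $\zeta=(\sum_{i\ne k}\lan e_i,e_k\ran^2)^{1/2}$. Then $(1-\zeta)D\le\Gamma\le(1+\zeta)D$. The function $\phi$ is operator monotone and concave with $\phi(0)=0$. For $\zeta<1$ it follows that
\begin{equation}\label{sandwich}
(1-\zeta)\phi(D)\le\phi(\Gamma)\le(1+\zeta)\phi(D).
\end{equation}
The correlation coefficients of $\phi(\Gamma)$ are then at most $\zeta/(1-\zeta)$ in modulus. They never exceed one, so they are at most $2\zeta$ for every value of $\zeta$. Since
\[
\E\int\zeta^2\,d\sigma_Q^{\otimes p}=p(p-1)\,\E[W^{p-2}V]\le Cd^{p-1},
\]
we obtain \eqref{mom2}.

By \eqref{mom1} and $\Pi((s,1))\le\ka s^{-\al}$, we have $\E K_3(x)\le Cd^3x^{-2\be}\int t^\be\,\Pi(dt)$. The integral is finite, and \eqref{Lreg} gives the first part of \eqref{mom3}. Splitting $K(x)^2$ into equal, overlapping and disjoint pairs, we find
\[
\E K(x)^2\le Cd^2\Lambda(x)+Cd^3\Lambda(x)^2+(1+Cd^{-1/4})d^4\Lambda(x)^2=(1+o(1))\,d^4\Lambda(x)^2 ,
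\]
because $\Lambda(x)\ge\Lambda(x_0)>0$. On the other hand, restrict \eqref{mecke} with $p=2$ to $\{\zeta\le\ep\}$, where $\ep<1-x_0$, and use \eqref{sandwich}. This gives
\[
\E K(x)\ge\ka^{-2}\big(\E W^2-2\ep^{-2}\E V\big)\Lambda\Big(\frac x{1-\ep}\Big)\ge(d^2-C\ep^{-2}d)_+\,\Lambda\Big(\frac x{1-\ep}\Big)
\]
for large $d$. By \eqref{Lcont}, $\E K(x)\ge(1-o(1))d^2\Lambda(x)$ uniformly in $x\le x_0$. The two moment bounds prove the second part of \eqref{mom3}.
\end{proof}

\begin{lem}\label{lemZ}
Let $x=x_d\le x_0$. If $\mu(x)\to m<\infty$, then $Z(x)$ converges in law to the Poisson distribution with mean $m$. If $\mu(x)\to\infty$, then $Z(x)/\mu(x)\toop1$.
\end{lem}

\begin{proof}
Given $\mathcal S$, the variable $Z(x)$ has mean $K(x)/n$ and variance at most $K(x)/n$. The second assertion therefore follows from \eqref{mom3}.

For the first we use the Chen--Stein bound \cite[Theorem 1]{AGG}. Consider finitely many indicators $\chi_a$, each independent of the family of those outside a neighbourhood $B_a\ni a$. The total variation distance between their sum and the Poisson law with the same mean is at most
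\[
2\sum_a\sum_{b\in B_a}\E\chi_a\,\E\chi_b+2\sum_a\sum_{b\in B_a\setminus\{a\}}\E[\chi_a\chi_b].
\]
We apply this given $\mathcal S$, two pairs being neighbours when they share an index. The bound equals $(2K(x)+4K_3(x))/n^2$, and its expectation is at most $C\mu(x)^2/d\to0$. Finally, $K(x)/n\toop m$ by \eqref{mom3}.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

\subsubsection{Negligible terms}

We apply the second moment argument behind Theorem \ref{thNN} to the small terms only. Because of the random signs, the terms of $R''(x)$ are orthogonal in $L^2$. Also $\|u_j\odot u_k\|_{\tr}^2\le4\ell_j\ell_k$. By \eqref{mom1} and \eqref{Lreg}, for all $x\in(0,1)$,
\begin{equation}\label{small}
\E\|R''(x)\|_{\tr}^2\le\frac4n\,\E\sum_{j<k}(\ell_j\ell_k\wedge x^2)=\frac8n\int_0^xs\,\E K(s)\,ds\le C\,\frac{d^2}n\,x^{2-\be}\log(e/x).
\end{equation}
On $\{Z(x)=0\}$ we have $R_n=R''(x)$, and $\P(Z(x)\ge1)\le\E K(x)/n\le C\mu(x)$. Markov's inequality now proves part (i).

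\subsubsection{The dominating term}

\begin{lem}\label{lemN}
If $x=x_d\le x_0$ and $\mu(x)=o(d)$, then $\E|N(\pm R_n,x)-Z(x)|=o(\mu(x))$.
\end{lem}

\begin{proof}
Fix $\ep>0$ so small that $\vartheta=(1+\ep)/(1-\ep)$ satisfies $\vartheta x_0<1$, and fix $\eta\in(0,1/\vartheta)$. Form a matrix $\Phi$ by listing the two columns $u_j/\|u_j\|$ and $u_k/\|u_k\|$ for each pair counted by $Z(\eta x)$. Columns may be repeated. Then $R'(\eta x)=\Phi B\Phi^\top$, where $B$ is block diagonal with blocks
\[
\sqrt{\ell_j\ell_k}\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
In particular $N(\pm B,t)=Z(t)$ for $t\ge\eta x$.

Let $\Sigma=\Phi^\top\Phi$. An off-diagonal entry of $\Sigma$ comes from one pair, from two overlapping pairs or from two disjoint pairs. We bound these three contributions by \eqref{mom2} with $p=2$, by \eqref{mom3}, and by \eqref{mom2} with $p=4$, respectively. This gives
\[
\E\|\Sigma-I\|_{\tr}^2\le C\Big(\frac{d\,\Lambda(\eta x)}n+\frac{d^3\Lambda(\eta x)^2}{n^2}\Big)=C\,\frac{\mu(\eta x)+\mu(\eta x)^2}d=o(\mu(x)).
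\]
In the last step we used that $\mu(\eta x)/\mu(x)$ is bounded for fixed $\eta$. Hence the number $s_1$ of eigenvalues of $\Sigma$ outside $[1-\ep,1+\ep]$ satisfies $\E s_1=o(\mu(x))$.

The non-zero eigenvalues of $R'(\eta x)$ are those of $\Sigma^{1/2}B\Sigma^{1/2}$. The spectral subspace of $\Sigma$ for $[1-\ep,1+\ep]$ has codimension $s_1$. The matrix $\Sigma^{1/2}$ maps this subspace onto itself and changes squared lengths in it by a factor in $[1-\ep,1+\ep]$. Now $N(A,t)$ is the largest dimension of a subspace on which $v^\top Av>t\|v\|^2$ for all $v\ne0$. Intersecting such subspaces with the spectral subspace, we obtain for $t=(1\pm\ep)x$ and either sign of $R'$
\[
Z\Big(\frac t{1-\ep}\Big)-s_1\le N(\pm R'(\eta x),t)\le Z\Big(\frac t{1+\ep}\Big)+s_1 .
\]

At most $s_2=\|R''(\eta x)\|_{\tr}^2/(\ep x)^2$ eigenvalues of $R''(\eta x)$ exceed $\ep x$ in modulus. By \eqref{small} and \eqref{Lreg},
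\[
\E s_2\le C\ep^{-2}\eta^{2-\be}\log(e/\eta)\,\mu(x).
\]
Weyl's inequality $N(A+A',t+t')\le N(A,t)+N(A',t')$ now yields
\[
Z(\vartheta x)-s_1-s_2\le N(\pm R_n,x)\le Z(x/\vartheta)+s_1+s_2 .
\]
We also have $Z(\vartheta x)\le Z(x)\le Z(x/\vartheta)$, and $\E Z(t)\sim\mu(t)$ uniformly in $t\le\vartheta x_0$ by \eqref{mom3}. Therefore
\[
\limsup_{d\to\infty}\frac{\E|N(\pm R_n,x)-Z(x)|}{\mu(x)}\le\sup_{t\le x_0}\frac{\Lambda(t/\vartheta)-\Lambda(\vartheta t)}{\Lambda(t)}+C\ep^{-2}\eta^{2-\be}\log(e/\eta).
\]
Let first $\eta\to0$ and then $\ep\to0$, using \eqref{Lcont}.
\end{proof}

\noindent
Part (iii) follows from Lemmas \ref{lemZ} and \ref{lemN}.

\subsubsection{Proof of parts (iv) and (ii)}\label{sec4.3.3}

Part (iv) is a birthday argument in the spirit of \cite{NN2}. Fix $\eta\in(0,1/25)$ and let $\Omega_\eta=\{Z(\sqrt{1-\eta})\ge1\}$. On this event take the first pair $j<k$ counted by $Z(\sqrt{1-\eta})$ and set $v=u_j-u_k$. Both $\ell_j$ and $\ell_k$ exceed $1-\eta$. From $\sum_lu_lu_l^\top=I_d$ we get
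\[
\sum_{l\ne j}\lan u_j,u_l\ran^2=\ell_j(1-\ell_j)\le\eta,
\]
and likewise for $k$. Thus $\|v\|^2\ge2(1-\eta-\sqrt\eta)\ge1$.

Condition on $\mathcal S$, on all the $\iota_l$ and on the signs of the two selected jumps. The conditional mean of $v^\top(I_d+R_n)v$ is
\[
\lan v,u_j+u_k\ran^2+\sum_{l\ne j,k}\lan v,u_l\ran^2\le\eta^2+4\eta\le5\eta .
\]
Markov's inequality gives
\begin{equation}\label{kill}
\P\big(\Omega_\eta\cap\{v^\top(I_d+R_n)v\le\sqrt\eta\}\big)\ge(1-5\sqrt\eta)\,\P(\Omega_\eta).
\end{equation}
If $n=o(d^2)$, then $\P(\Omega_\eta)\to1$ by Lemma \ref{lemZ}. As $\eta$ is arbitrary, part (iv) follows.

For part (ii) it suffices to consider sequences $(d,n,H,x)$ with $d\to\infty$ along which $\mu(x)$ and $d^2/n$ converge in $[0,\infty]$. If $\mu(x)\to m<\infty$, then part (iii) gives
\[
\P(\err(Q_n)\le x)=\P\big(N(R_n,x)=N(-R_n,x)=0\big)\to e^{-m}.
\]
If $\mu(x)\to\infty$, we must show that this probability tends to zero. When $d^2/n\to\infty$, this follows from part (iv). Otherwise $\mu(x_0)$ is bounded. For any sufficiently large $m$ we can then eventually choose $x'\in[x,x_0]$ with $\mu(x')=m$, and
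\[
\P(\err(Q_n)\le x)\le\P(\err(Q_n)\le x')\to e^{-m}.
\]
Letting $m\to\infty$ completes the proof of Theorem \ref{th1}. \qed

\subsection{Proof of Theorem \ref{th2}}

Multiplying $L$ by a constant does not change the problem, so we may choose the total mass of $H$. We represent $L$ as a subordinated Brownian motion. Let $\xi$ be a Poisson process of points $(s,t,g)$ in $(0,1]\times(0,\infty)\times\R^d$ with intensity $\ka d\cdot\mathrm{Leb}\otimes\nu\otimes\mathcal N(0,I_d)$, and let $L$ jump by $\sqrt t\,g$ at time $s$. The resulting L\'evy measure is rotation invariant and $\be$-stable.

\begin{lem}\label{lemIso}
With this normalisation, $\tr Q^{-1}\toop1$ and $\|Q^{-1}\|_{\op}\toop0$.
\end{lem}

\begin{proof}
Put $\tau=\tr Q^{-1}$ and $\la=\|Q^{-1}\|_{\op}$, and let $w$ be a unit eigenvector of $Q^{-1}$ for $\la$. Write $\E_g$ for integration over an independent standard Gaussian vector $g$. The measure $\sigma_Q$ is the law of the direction of $Q^{-1/2}g$, weighted by $\ka d\,(g^\top Q^{-1}g)^\al$. Hence
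\[
W=\ka d\,\E_g(g^\top Q^{-1}g)^\al\le\ka d\,\tau^\al .
\]
We have $V=\|\int ee^\top\sigma_Q(de)\|_{\tr}^2$. Jensen's inequality, applied under the probability density $\lan w,g\ran^2$, gives
\[
\sqrt V\ge\int\lan w,e\ran^2\sigma_Q(de)=\ka d\,\la\,\E_g\big[\lan w,g\ran^2(g^\top Q^{-1}g)^{\al-1}\big]\ge\ka d\,\la(\tau+2\la)^{\al-1}\ge\frac\la{3\tau}\,W .
\]
By Lemma \ref{lemW}, $\la/\tau\toop0$. Moreover,
\[
\Big|\frac W{\ka d\,\tau^\al}-1\Big|\le\E_g\Big|\frac{g^\top Q^{-1}g}\tau-1\Big|\le\sqrt{2\la/\tau}.
\]
Since $W/(\ka d)\toop1$, we conclude that $\tau\toop1$ and $\la\toop0$.
\end{proof}

\subsubsection{Reduction to two jumps}

Fix an arbitrary sequence of estimators. Let $\mathcal A$ be the set of configurations $\xi$ on which the estimator succeeds, in the sense of part (i) or part (ii). For a Borel set $\mathcal D\subset\{(t,t'):t>t'>0\}$, call two points $(s,t,g_1)$ and $(s',t',g_2)$ of $\xi$ a \emph{$\mathcal D$-pair} if $(t,t')\in\mathcal D$ and $s,s'$ lie in the same observation interval. The expected number of $\mathcal D$-pairs is
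\[
m_{\mathcal D}=\ka^2d^2\,\nu^{\otimes2}(\mathcal D)/n .
\]
When a $\mathcal D$-pair exists, the indicator of $\mathcal A$ is bounded by its product with the number of $\mathcal D$-pairs. The Mecke formula therefore gives
\begin{equation}\label{reduce}
\P(\xi\in\mathcal A)\le\P(\text{no $\mathcal D$-pair})+m_{\mathcal D}\,\sup\P\big(\xi+\delta_{(s,t,g_1)}+\delta_{(s',t',g_2)}\in\mathcal A\big).
\end{equation}
The supremum is over $(t,t')\in\mathcal D$ and $s,s'$ in a common interval, and $g_1,g_2$ are standard Gaussian vectors, independent of each other and of $\xi$. We shall choose $\mathcal D$ so that $m_{\mathcal D}$ is bounded and the supremum tends to zero. For the latter it suffices to treat an arbitrary deterministic sequence of admissible $(s,s',t,t')$.

Rotate $(g_1,g_2)$ into the independent standard Gaussian vectors
\[
g=\frac{\sqrt t\,g_1+\sqrt{t'}\,g_2}{\sqrt{t+t'}},\qquad g'=\frac{\sqrt{t'}\,g_1-\sqrt t\,g_2}{\sqrt{t+t'}} .
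\]
The two added jumps have sum $\sqrt{t+t'}\,g$. So the observations of the augmented process are functions of $(\xi,g)$ and do not involve $g'$.

From now on $Q$ denotes the quadratic variation of $\xi$ alone, and $\widehat Q$ is computed from the augmented process. Let $g''$ be one more independent standard Gaussian vector, and put
\[
f=Q^{-1/2}g,\qquad f'=Q^{-1/2}g',\qquad f''=Q^{-1/2}g'',\qquad T=Q^{-1/2}\widehat QQ^{-1/2}.
\]
The matrix $T$ is a function of $(\xi,g)$. Given $Q$, the Gram matrix of $(f,f',f'')$ has mean $(\tr Q^{-1})I_3$, and its entries have variance at most $2\|Q^{-1}\|_{\op}\tr Q^{-1}$. By Lemma \ref{lemIso} it tends to $I_3$ in probability.

The quadratic variation of the augmented process is $Q^{1/2}MQ^{1/2}$, where
\begin{gather*}
M=I_d+b_1ff^\top+b_2\,f\odot f'+b_3f'f'^\top,\\
b_1=\frac{t^2+t'^2}{t+t'},\qquad b_2=\frac{t-t'}{t+t'}\sqrt{tt'},\qquad b_3=\frac{2tt'}{t+t'} .
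\end{gather*}

\subsubsection{Proof of part (i)}

Fix $\ep>0$. Set $x=za_{n,d}\to0$ and $\omega=\log(1/x)$, and take
\[
\mathcal D=\big\{(t,t'):\ x\omega<t<1/\omega,\quad(1+\ep)^2x^2<tt'<\omega x^2\big\}.
\]
For large $d$ we have $x^2<t'<t/\omega$ on $\mathcal D$, and
\[
\nu^{\otimes2}(\mathcal D)=\al x^{-\be}\big((1+\ep)^{-\be}-\omega^{-\al}\big)(\omega-2\log\omega).
\]
By \eqref{Lasy} and \eqref{muz}, $m_{\mathcal D}\to m:=((1+\ep)z)^{-\be}$.

Let $X$ be the number of $\mathcal D$-pairs in the first interval, so that $\E X=m_{\mathcal D}/n$. The mean number of points with $t>x^2$ in that interval is $\varrho=\ka dx^{-\be}/n\le C\mu(x)/d\to0$. Distinguishing disjoint and overlapping pairs gives $\E[X(X-1)]\le(\E X)^2+2\varrho\,\E X$. Hence
\[
\P(X\ge1)\ge\E X-\E[X(X-1)]=(1-o(1))\,m/n .
\]
The intervals are independent, so $\limsup\P(\text{no $\mathcal D$-pair})\le e^{-m}$.

Uniformly on $\mathcal D$ we have $b_1,b_2\to0$, $b_3=o(b_2)$ and $b_2\ge(1+\ep-o(1))x$. In particular $\|M\|_{\op}\toop1$. The matrix $B=T-I_d-b_1ff^\top$ is a function of $(\xi,g)$. Given $(\xi,g)$, the variable $f^\top Bf'$ is centred Gaussian with variance at most $\|Q^{-1}\|_{\op}\|f\|^2\|B\|_{\op}^2$. Thus
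\begin{equation}\label{blind}
|f^\top Bf'|\le o_\P(1)\,\|B\|_{\op}.
\end{equation}

If the augmented configuration belongs to $\mathcal A$, then $-xM\le T-M\le xM$, and so
\[
\|B-b_2\,f\odot f'-b_3f'f'^\top\|_{\op}\le x(1+o_\P(1)).
\]
On this event $\|B\|_{\op}\le O_\P(1)\,b_2$. Multiply the matrix inside the norm by $f^\top$ on the left and by $f'$ on the right. Using \eqref{blind} and $f^\top(f\odot f')f'\toop1$, we obtain
\[
b_2(1-o_\P(1))\le x(1+o_\P(1)).
\]
Since $b_2\ge(1+\ep-o(1))x$, the probability of this event tends to zero.

Now \eqref{reduce} gives $\limsup\P(\xi\in\mathcal A)\le e^{-m}$ for every sequence of estimators. Letting $\ep\to0$ yields the upper bound $\exp(-z^{-\be})$. By Corollary \ref{cor1} this bound is attained by $Q_n$.

\subsubsection{Proof of part (ii)}

Take $\mathcal D=\{\Theta^2<t'<t<\Theta^2+h\}$ with $h=h_d\in(0,1]$. For $h=1$ we have $m_{\mathcal D}=c\,d^2/n$ with a constant $c=c(\be,\Theta)>0$. Fix any finite $m$ with $0<m<c\liminf d^2/n$. For large $d$ we can choose $h$ so that $m_{\mathcal D}=m$.

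The number of points with $t\in(\Theta^2,\Theta^2+h)$ in one interval is Poisson with mean $\varrho$, where $n\varrho^2/2=m$. Since $\varrho-\log(1+\varrho)\ge\varrho^2/(2+2\varrho)$ and $\varrho\le\sqrt{2m}$,
\begin{equation}\label{nopair}
\P(\text{no $\mathcal D$-pair})=\big((1+\varrho)e^{-\varrho}\big)^n\le\exp\Big(-\frac m{1+\sqrt{2m}}\Big).
\end{equation}

On $\mathcal D$ the coefficients $b_i$ are bounded and $b_3\ge\Theta^2$. Therefore
\[
\|M\|_{\op}=O_\P(1),\qquad f'^\top Mf'=1+b_3+o_\P(1),\qquad f''^\top Mf''=1+o_\P(1).
\]
Given $(\xi,g)$, the difference $f'^\top Tf'-f''^\top Tf''$ is centred with variance
\[
4\|Q^{-1/2}TQ^{-1/2}\|_{\tr}^2\le4\|T\|_{\op}^2\,\|Q^{-1}\|_{\op}\tr Q^{-1}.
\]
Its modulus is thus at most $o_\P(1)\|T\|_{\op}$.

If the augmented configuration belongs to $\mathcal A$, then $\Theta^{-1}M\le T\le\Theta M$. On this event $\|T\|_{\op}\le\Theta\|M\|_{\op}$ and
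\[
\frac{1+\Theta^2}\Theta-o_\P(1)\le f'^\top Tf'\le f''^\top Tf''+o_\P(1)\le\Theta+o_\P(1).
\]
So the probability of the event tends to zero. By \eqref{reduce}, $\limsup p_d$ is at most the right side of \eqref{nopair}. If $n=O(d^2)$, some $m>0$ is admissible. If $n=o(d^2)$, every $m>0$ is admissible. This proves Theorem \ref{th2}. \qed

\subsection{Proof of Proposition \ref{prop1}}

Sufficiency follows from \eqref{eig} and Theorem \ref{th1}(i). For the other assertions we may assume $n\ge d$, since otherwise $\la_d(Q_n)=0$.

Let $D_r=\diag(r,r^2,\dots,r^d)$ and let $A$ be positive definite. The product of the $i$ largest eigenvalues of $D_rAD_r$ is the operator norm of the matrix of its $i\times i$ minors. After division by $r^{i(i+1)}$, all these minors vanish as $r\to0$, except for the leading principal one. Hence $r^{-2i}\la_i(D_rAD_r)$ converges to the ratio of the leading principal minors of $A$ of orders $i$ and $i-1$. This ratio equals
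\[
\pi_i(A)=\min\{w^\top Aw:\ w_i=1,\ w_l=0\text{ for }l>i\}.
\]

Now let $L$ have i.i.d.\ components. Then $Q$ is diagonal, and $Q_n$ is almost surely positive definite because the increments have a density. The process $D_rL$ is symmetric $\be$-stable with independent components. Almost surely, as $r\to0$,
\[
\frac{\la_i(D_rQ_nD_r)}{\la_i(D_rQD_r)}\to\pi_i(I_d+R_n),\qquad i=1,\dots,d .
\]
Choose a deterministic $r=r_d$ so small that, with probability at least $1-1/d$, all these ratios are within $1/d$ of their limits. Let $H_d$ be the directional measure of $D_{r_d}L$.

Consider the event in \eqref{kill} for the process $L$. Each $u_l$ lies on a coordinate axis, and the numbers $\ell_l$ belonging to one axis sum to one. So $u_j$ and $u_k$ lie on different axes. If $i$ is the larger of the two coordinate indices, then $v_i^2>1-\eta$ and $v_l=0$ for $l>i$. Consequently
\[
\P\Big(\min_i\pi_i(I_d+R_n)\le\frac{\sqrt\eta}{1-\eta}\Big)\ge(1-5\sqrt\eta)\,\P(\Omega_\eta).
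\]
If $n=O(d^2)$ along a subsequence, then $\liminf\P(\Omega_\eta)>0$ along it by Lemma \ref{lemZ}. Taking $\eta=1/100$ shows that the eigenvalues are not consistent. If $n=o(d^2)$, then $\P(\Omega_\eta)\to1$ for every $\eta$, and the smallest ratio tends to zero in probability. \qed

\end{document}
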